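# The Smoothness Threshold for Root-n Estimation of Average Treatment Effect under a Multi-Index Propensity Score

Claude

*Autonomous unpublished manuscript*

**Summary.** We study estimation of the average treatment effect when the propensity score is an unknown link function of $d$ unknown linear combinations of $p>d$ covariates, and no outcome model is available. The dimensions are fixed, and known bounds are assumed for the covariates, outcomes, index coefficients and overlap. The covariate distribution and the outcome regressions are otherwise arbitrary. We construct an estimator that attains the semiparametric efficiency bound whenever the link is smoother than order $d/2$ by more than an iterated logarithm. The iterated logarithm cannot be removed. For links of Hölder smoothness exactly $d/2$, root-$n$ estimation is possible when the index is known and impossible when it is unknown. In a finite population, the minimax rate at this boundary is $n^{-1/2}\log\log n$ for odd $d$ and $n^{-1/2}(\log\log n)^{1/2}$ for even $d$. Under random sampling, the same rates hold up to a factor $(\log\log\log n)^{1/2}$.

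**Key words:** Average treatment effects; Defensive forecasting; Dimension reduction; Efficient estimators; Minimax rates; Propensity score.

## 1. Introduction

In an observational study, the assignment of treatment is sometimes easier to describe than the response to it. One would then like to estimate the average treatment effect from assumptions on the propensity score alone. A fully nonparametric propensity score permits efficient estimation, but the smoothness it requires grows with the number of covariates (Hahn, 1998; Hirano et al., 2003).

Liu, Ma, and Wang (2018) proposed to let the propensity score depend on $d$ linear combinations of the covariates through an unknown link. Their Theorem 1 states that the resulting inverse probability weighted estimator is root-$n$ asymptotically normal under kernel, smoothness and invertibility conditions. That estimator is in general inefficient. Ma et al. (2019) and Ghosh et al. (2021) obtained efficiency by adding dimension reduction models for the outcomes.

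Two general theories also bear on the problem. The first concerns Hölder classes in $d$ given coordinates. It places the root-$n$ threshold at total smoothness $d/2$ for the two nuisance functions, and its lower bound exceeds $n^{-1/2}$ only strictly below that threshold (Robins et al., 2008, 2009). The second removes bias by balancing. Wang and Shah (2024) allowed arbitrary outcome regressions under a sparse logistic propensity score. Gu et al. (2026) and Gu (2026) obtained errors of order $n^{-1/2}+\delta_n^2$ when one nuisance function lies in a class with local Rademacher critical radius $\delta_n$. Section 4.2 of the latter paper treats the propensity score. For partially linear models, bounds of this type cannot be improved uniformly over function classes (Hu and Simchi-Levi, 2026). These balancing results are the closest to ours. For a link of Hölder smoothness $s$, they lead to the rates $n^{-1/2}$ when $s>d/2$ and $n^{-s/d}$ when $s<d/2$. They do not decide what happens at or near $s=d/2$, or whether the unknown index has a cost.

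We answer these two questions for fixed $p>d$, bounded data and index coefficients, strict overlap, and an unrestricted covariate distribution. Suppose that the link can be approximated at resolution $h$ with uniform error $h^{d/2}\{\log\log(1/h)\}^{-a}$. Root-$n$ estimation over this class is possible if and only if $a\ge1$, and our estimator is efficient when $a>1$. Over Hölder classes, root-$n$ estimation is possible if and only if $s>d/2$, although $s=d/2$ suffices when the index is known. For example, with two indices and a Lipschitz link, no estimator is root-$n$ consistent at every distribution in the model. One estimator, which does not use the smoothness, attains all our upper bounds.

The construction borrows several ideas. Balancing outcome predictions against a class of propensity scores appears in Kim et al. (2022), Wang and Shah (2024), and Gu (2026). We implement it by defensive forecasting (Vovk et al., 2005), with the Gaussian mixture potential used by Abbasi-Yadkori et al. (2011). The undersmoothed correction on a separate subsample follows Robins et al. (2008) and Newey and Robins (2018). Pairwise comparison of models is related to Cai and Low (2004). The square root for even $d$ has the same origin as in optimal matching (Ajtai et al., 1984; Bobkov and Ledoux, 2021). The lower bound under random sampling uses moment matching, as in Wu and Yang (2016) and Zeng et al. (2024). The new step in the lower bounds is to show that a mixture over indices can imitate a propensity score that has no index structure.

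Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2. An Efficient Estimator of the Average Treatment Effect

### 2.1. Notation and Setup

Unit $i$ has covariates $X_i\in\mathbb R^p$ with $\|X_i\|\le1$, a binary treatment $T_i$, and potential outcomes $Y_i^*(0),Y_i^*(1)\in[0,1]$. We observe $(X_i,T_i,Y_i)$ for $i\le n$, where $Y_i=Y_i^*(T_i)$. The propensity score is

$$\pi(x)=g(\beta^\top x),\qquad \beta\in\mathbb R^{p\times d},\quad \|\beta\|_{\rm op}\le2,\quad \kappa\le g\le1-\kappa. \tag{2.1}$$

Here $1\le d<p$ and $\kappa\in(0,1/2)$ are fixed and known. The index $\beta$ and the continuous link $g$ are unknown and need not be identifiable. Liu et al. (2018) write the link as $g=e^\eta/(1+e^\eta)$. We put $\pi_i=\pi(X_i)$ and consider two sampling schemes.

**(R) Random sampling.** The units are independent and identically distributed, $\{Y^*(0),Y^*(1)\}\perp T\mid X$, and the target is $\tau=E\{Y^*(1)-Y^*(0)\}$.

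**(F) Finite population.** The covariates and potential outcomes are arbitrary fixed values, the $T_i$ are independent Bernoulli$(\pi_i)$, and the target is $\tau=n^{-1}\sum_i\{Y_i^*(1)-Y_i^*(0)\}$.

Conditioning on the covariates and potential outcomes turns (R) into (F). The two targets differ by at most $n^{-1/2}$ in root mean square.

We regard $g$ as a function on the torus with characters $e^{\mathrm i\omega^\top z}$, $\omega\in\mathbb Z^d$. The index lies in $[-2,2]^d$, strictly inside a period cell, so a Hölder link on $\mathbb R^d$ can be made periodic by a smooth cutoff of $g-1/2$. Write $|\omega|$ for the maximum norm. Let $E_j(g)$ be the error of best uniform approximation by trigonometric polynomials with frequencies $|\omega|\le2^j$, and define

$$\epsilon_j(g)=2^{jd/2}E_j(g).$$

For a fixed $L>0$, we use two families of links with values in $[\kappa,1-\kappa]$:

$$\mathcal H(s):\ \|g-1/2\|_{C^s}\le L\quad(s>0),\qquad\qquad \mathcal A(a):\ \sup_{j\ge0}\epsilon_j(g)\log^a(j+3)\le L\quad(a\ge0).$$

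The $C^s$ norm bounds the derivatives through order $\lceil s\rceil-1$, and the Hölder constants of the highest of these with exponent $s-\lceil s\rceil+1$. Thus $s=1$ means Lipschitz.

We use three classical facts (Timan, 1963).

- Jackson's inequality gives $E_j(g)\le C\|g\|_{C^s}2^{-js}$.
- Bernstein's inequality bounds each partial derivative of a trigonometric polynomial by its degree times its supremum norm.
- The tensor product de la Vallée Poussin mean $g_j$ satisfies $\|g-g_j\|_\infty\le CE_j(g)$. It multiplies the Fourier coefficients of $g$ by numbers in $[0,1]$, which equal one for $|\omega|\le2^j$ and zero for $|\omega|\ge2^{j+1}$.

### 2.2. Estimation of the Propensity Score

Throughout, $n$ is sufficiently large. Let $j_0$ be the largest integer with $2^{j_0d}\le n/\log^5n$, and $j_1$ the smallest integer with $2^{j_1d}\ge n$. Then

$$j_1-j_0=O(\log\log n). \tag{2.2}$$

Set $\lambda=\log^3n$. Let $\mathcal B_n$ be an $n^{-2}$-net, in operator norm, of the matrices allowed in (2.1), with at most $n^C$ elements.

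Let $\phi_j(z)$ be the vector with entries

$$(1+|\omega|)^{-d/2}\cos(\omega^\top z),\qquad (1+|\omega|)^{-d/2}\sin(\omega^\top z),\qquad |\omega|<2^{j+1}.$$

Its dimension is $D_j\asymp2^{jd}$, and $\|\phi_j(z)\|^2\le C(j+1)$. Its subvector $\phi_j^\circ$ with frequencies $2^{j-1}<|\omega|<2^{j+1}$ satisfies $\|\phi_j^\circ(z)\|\le C$.

Assign the units independently and uniformly to three folds $I_1,I_2,I_3$. On $I_1$, minimize

$$\sum_{i\in I_1}\{T_i-\theta^\top\phi_j(\beta^\top X_i)\}^2+\lambda\|\theta\|^2+2D_j \tag{2.3}$$

over $\beta\in\mathcal B_n$, $0\le j\le j_0$ and $\theta$. Truncate the fitted function to $[\kappa,1-\kappa]$ to obtain the pilot estimator $\hat\pi$. Write $\hat\pi_i=\hat\pi(X_i)$ and $u_i=\hat\pi_i^{-2}$.

On $I_3$ we fit an undersmoothed additive model for each pair $\beta,\beta'\in\mathcal B_n$. Suppressing the pair in the notation, put

$$\Phi_i=\begin{pmatrix}\phi_{j_0}(\beta^\top X_i)\\ \phi_{j_0}(\beta'^\top X_i)\end{pmatrix},\qquad G=\lambda I+\sum_{i=1}^n\Phi_i\Phi_i^\top,\qquad G_l=\lambda I+\sum_{i\in I_l}\Phi_i\Phi_i^\top,$$

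$$\tilde\pi_i(\beta,\beta')=\Phi_i^\top G_3^{-1}\sum_{i'\in I_3}\Phi_{i'}T_{i'}. \tag{2.4}$$

The fitted values (2.4) are symmetric in the pair.

### 2.3. Efficient Estimation of the Average Treatment Effect

We describe the treated arm. The units of $I_2$ are visited in order. Each receives a prediction $\hat m_i\in[0,1]$ before its own treatment and outcome are used. Its residual is $e_i=T_i(Y_i-\hat m_i)$.

Let $h_1,h_2,\ldots$ enumerate the polynomials on $\mathbb R^p$ with rational coefficients, truncated to $[0,1]$. We balance the residuals against the following feature sequences $v_{\alpha i}(m)$, indexed by $\alpha=1,\ldots,M$, where $M\le n^C$:

- (a) $(\log n/n)^{1/2}u_i\phi_j^\circ(\beta^\top X_i)$, for $\beta\in\mathcal B_n$ and $j_0<j\le j_1$;
- (b) $u_iG^{-1/2}\Phi_i$, for $\beta,\beta'\in\mathcal B_n$;
- (c) $n^{-1/2}\{m-h_l(X_i)\}$, for $l\le n$.

Write $v_{\alpha i}=v_{\alpha i}(\hat m_i)$, and define

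$$\Psi(S,V)=\det(I+V)^{-1/2}\exp\{S^\top(I+V)^{-1}S/2\}.$$

When unit $i$ is reached, let $S_\alpha$ and $V_\alpha$ be the sums of $e_{i'}v_{\alpha i'}$ and $v_{\alpha i'}v_{\alpha i'}^\top$ over earlier units of $I_2$. With $v=v_{\alpha i}(m)$ in each summand, form the continuous function

$$\Lambda_i(m)=\frac12\sum_\alpha\{\Psi(S_\alpha+v,V_\alpha+vv^\top)-\Psi(S_\alpha-v,V_\alpha+vv^\top)\}. \tag{2.5}$$

Take $\hat m_i=1$ if $\Lambda_i(1)\ge0$. Failing that, take $\hat m_i=0$ if $\Lambda_i(0)\le0$. Otherwise take the smallest zero of $\Lambda_i$ in $[0,1]$. In all three cases $e_i\Lambda_i(\hat m_i)\le0$, whatever the values of $T_i$ and $Y_i$.

For each pair, compute

$$\hat\psi(\beta,\beta')=\frac1n\sum_{i\in I_2}\left[\hat m_i+e_i\left\{\frac2{\hat\pi_i}-\frac{\tilde\pi_i(\beta,\beta')}{\hat\pi_i^2}\right\}\right]. \tag{2.6}$$

If $\beta$ is correct, adding a second index should make little difference. We therefore choose

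$$\hat\beta\in\arg\min_{\beta\in\mathcal B_n}\Big\{\max_{\beta'}\hat\psi(\beta,\beta')-\min_{\beta'}\hat\psi(\beta,\beta')\Big\},\qquad \hat\psi=\hat\psi(\hat\beta,\hat\beta). \tag{2.7}$$

**Algorithm 1.** Estimator of the average treatment effect.

1. Draw the folds, and compute (2.3) and (2.4).
2. Compute the predictions from (2.5), and then $\hat\psi$ from (2.6) and (2.7).
3. Repeat for the other two cyclic rotations of the same folds, and add the three values of $\hat\psi$.
4. Repeat with $1-T_i$ in place of $T_i$.
5. Return $\hat\tau$, the treated sum minus the control sum, truncated to $[-1,1]$.

For variance estimation, let $\hat\chi_{1i}=\hat m_i+e_i/\hat\pi_i$, taken from the rotation in which unit $i$ receives a prediction. Define $\hat\chi_{0i}$ in the same way from the control arm, and set $\hat\sigma^2=n^{-1}\sum_i(\hat\chi_{1i}-\hat\chi_{0i}-\hat\tau)^2$.

**Remark 1.** The algorithm does not use $s$, $a$ or $L$. It searches a grid of size $n^{O(pd)}$, so its purpose is to establish what is statistically attainable. We do not propose it as a practical implementation.

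## 3. Asymptotic Properties

We first study the propensity score fits and the predictions. Abbreviate $E_j(g)$ and $\epsilon_j(g)$ to $E_j$ and $\epsilon_j$, and put

$$\bar\epsilon_j=1+\max_{i\le j}\epsilon_i,\qquad \rho_n=\min_{0\le j\le j_0}\left\{E_j^2+\frac{2^{jd}+\bar\epsilon_j^2\log^4n}{n}\right\}.$$

Lemmas 1–3 hold under either sampling scheme, with constants depending only on $p,d,\kappa$.

**Lemma 1.** *With probability at least $1-C/n$, we have $G_l\succeq G/6$ for all pairs in $\mathcal B_n$ and $l=1,2,3$, and $n^{-1}\sum_{i=1}^n(\hat\pi_i-\pi_i)^2\le C\rho_n$.*

**Lemma 2.** *For every data set, every $\alpha$ and every vector $\theta$, with sums over $I_2$,*

$$\Big(\sum_ie_i\theta^\top v_{\alpha i}\Big)^2\le\Big\{\|\theta\|^2+\sum_i(\theta^\top v_{\alpha i})^2\Big\}\Big\{2\log M+\sum_i\|v_{\alpha i}\|^2\Big\}.$$

The next lemma compares $\hat\psi$ with $\psi^\circ=n^{-1}\sum_{i\in I_2}(\hat m_i+e_i/\pi_i)$, which uses the true propensity score. The norm $\|\cdot\|_2$ is that of $L^2$ on the torus.

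**Lemma 3.** *With probability at least $1-C/n$, we have $\sqrt n\,|\hat\psi-\psi^\circ|\le C\Gamma_n$, where*

$$\Gamma_n=\sqrt n\,\rho_n+\sum_{j=j_0+1}^{j_1}2^{jd/2}\|g_j-g_{j-1}\|_2+\epsilon_{j_0}+\epsilon_{j_1}+\frac{\bar\epsilon_{j_0}}{\sqrt{\log n}}.$$

Under (R), let $\mu_t(x)=E\{Y^*(t)\mid X=x\}$ and

$$\chi=\mu_1(X)-\mu_0(X)+\frac{T\{Y-\mu_1(X)\}}{\pi(X)}-\frac{(1-T)\{Y-\mu_0(X)\}}{1-\pi(X)}.$$

The efficiency bound is $\sigma_{\rm eff}^2=\operatorname{var}(\chi)$ whether the propensity score is known or unrestricted (Hahn, 1998). It is therefore also the bound under (2.1).

**Theorem 1.** *In the setting of Section 2.1 with scheme (R), suppose that $\epsilon_j(g)\log j\to0$. Then*

$$\sqrt n(\hat\tau-\tau)=n^{-1/2}\sum_{i=1}^n(\chi_i-\tau)+o_p(1)\to N(0,\sigma_{\rm eff}^2)$$

*in distribution, and $\hat\sigma^2\to\sigma_{\rm eff}^2$ in probability. The condition holds for every link in $\mathcal H(s)$ with $s>d/2$ and in $\mathcal A(a)$ with $a>1$.*

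**Remark 2.** Compared with Theorem 1 of Liu et al. (2018), there is no excess variance. We need no covariate density, no invertible information matrix, and no smoothness of any conditional expectation other than $\pi$. The estimator is different, and we do use the known bounds in Section 2.1.

For comparison with general balancing results, the standard chaining bound on $\sqrt n\,\delta_n^2$ near the threshold adds the envelope of $\epsilon_j$ over order $\log n$ values of $j$. That sum diverges on every $\mathcal A(a)$. By (2.2), the sum in Lemma 3 has only $O(\log\log n)$ terms.

We next show that those remaining terms cannot be avoided. Define $r_n$ as follows.

| Class $\mathcal G$ | $r_n$ |
|---|---|
| $\mathcal H(s)$, $s>d/2$ | $n^{-1/2}$ |
| $\mathcal H(d/2)$, $d$ odd | $n^{-1/2}\log\log n$ |
| $\mathcal H(d/2)$, $d$ even | $n^{-1/2}(\log\log n)^{1/2}$ |
| $\mathcal H(s)$, $s<d/2$ | $n^{-s/d}$ |
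| $\mathcal A(a)$ | $n^{-1/2}(\log\log n)^{\max(1-a,0)}$ |

For $\mathcal A(a)$ we set $s=d/2$. The maximal risk of an estimator is the supremum of its root mean squared error over all populations or distributions in Section 2.1 with $g\in\mathcal G$. Estimators may be randomized.

**Theorem 2.** *For each class in the table there are constants $c,C>0$ such that the following hold for large $n$.*

1. *Under both (F) and (R), the maximal risk of $\hat\tau$ is at most $Cr_n$.*
2. *Under (F), every estimator has maximal risk at least $cr_n$.*
3. *Under (R), every estimator has maximal risk at least $c\underline r_n$, where $\underline r_n=r_n\{\log(enr_n^2)\}^{-s/d}$.*

*Consequently, under either scheme, the minimax risk has order $n^{-1/2}$ on $\mathcal H(s)$ if and only if $s>d/2$, and on $\mathcal A(a)$ if and only if $a\ge1$.*

Theorem 1 concerns a fixed distribution, whereas a minimax bound lets the distribution change with $n$. The next result, in the spirit of Ritov and Bickel (1990), shows that the threshold is the same in both senses.

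**Theorem 3.** *In the setting of Section 2.1 with scheme (R), let $\mathcal G$ be $\mathcal H(s)$ with $s\le d/2$, or $\mathcal A(a)$ with $a<1$. For every sequence of estimators $\check\tau_n$, there is a single distribution with $g\in\mathcal G$ such that*

$$\limsup_{n\to\infty}\operatorname{pr}(\sqrt n\,|\check\tau_n-\tau|>B)\ge1/3\qquad\text{for every }B<\infty.$$

For comparison, we record that the failure at the boundary disappears when the index is given. This agrees with the classical threshold of Robins et al. (2008).

**Proposition 1.** *In the setting of Section 2.1 with $\beta$ known, there is an estimator whose maximal risk on $\mathcal H(d/2)$ and on every $\mathcal A(a)$ is $O(n^{-1/2})$, under either scheme.*

**Remark 3.** The iterated logarithm has a simple interpretation. On cells containing $k$ units, a link of smoothness $d/2$ can vary by $(k/n)^{1/2}$. If this variation follows the chance imbalance $k^{-1/2}$ of the outcomes in each cell, it creates bias $n^{-1/2}$. Its log likelihood ratio has order $k$, so polynomially many candidate indices can conceal it until $k$ reaches order $\log n$. There are order $\log\log n$ dyadic cell sizes in that range.

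## 4. Conclusion and Discussions

Under the boundedness and overlap assumptions of Section 2.1, a multi-index propensity score is enough for efficient estimation of the average treatment effect, provided that the link is slightly smoother than order $d/2$. The extra smoothness is needed because the index is unknown, even though the index has only finitely many parameters.

Some questions remain open. Under random sampling the root-$n$ thresholds are exact, but the slower rates are determined only up to a factor $(\log\log\log n)^{1/2}$ at the boundary and $(\log n)^{s/d}$ below it. On $\mathcal A(1)$ we prove the root-$n$ rate but not efficiency. Our lower bounds use discrete covariates, so they do not settle the submodel in which $X$ has a bounded density. Finally, this is a theoretical study, and we report no numerical results.

## Appendix

It suffices to prove Lemmas 1–3 under (F). Write $\varepsilon_i=T_i-\pi_i$, and let $\beta_0\in\mathcal B_n$ be within $n^{-2}$ of the true index.

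### A.1. Proof of Lemma 1

Write $g_j=\theta_j^\top\phi_j$ using its Fourier coefficients, and let $R_j(x)=\pi(x)-g_j(\beta_0^\top x)$. For $j\le j_1$,

$$\|R_j\|_\infty\le C(E_j+n^{-1}),\qquad \|\theta_j\|^2\le C\bar\epsilon_j^2\log n. \tag{A.1}$$

The first bound holds because $g_j$ is $Cn$-Lipschitz by Bernstein's inequality. For the second, Parseval's identity bounds the sum of squared Fourier coefficients of $g$ over $|\omega|>2^i$ by $E_i^2$. Hence $\|\theta_j\|^2\le C(1+\sum_{i\le j}\epsilon_i^2)$.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). For independent, centered, symmetric $D\times D$ matrices $Z_i$ with $\|Z_i\|\le b$ and $\|\sum EZ_i^2\|\le v$, it gives

$$\operatorname{pr}\Big(\Big\|\sum Z_i\Big\|\ge t\Big)\le2D\exp\{-t^2/(2v+2bt/3)\}.$$

Apply it to $Z_i=(1\{i\in I_l\}-1/3)G^{-1/2}\Phi_i\Phi_i^\top G^{-1/2}$. Since $\|\Phi_i\|^2\le C\log n$ and $\sum\Phi_i\Phi_i^\top\preceq G$, we may take $b=v=C/\log^2n$. Also $EG_l\succeq G/3$. Taking $t=1/6$ and a union bound proves the first assertion.

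Now condition on the folds. Let $P$ be a projection of rank $D$, and let $Z$ be a standard normal vector. Hoeffding's lemma gives

$$E\exp(\|P\varepsilon\|^2)=E\exp(\sqrt2Z^\top P\varepsilon)\le E\exp(\|PZ\|^2/4)=2^{D/2}. \tag{A.2}$$

Let $j$ attain $\rho_n$, and put $f=g_j(\beta_0^\top\cdot)$. Let $\hat f$ be the untruncated fit in (2.3), with level $\hat j$ and coefficient $\hat\theta$. Write $\|\cdot\|_{I_1}$ for the Euclidean norm of the values on $I_1$.

Apply (A.2) to the joint span of the features of $f$ and those of each candidate in (2.3). By a union bound, with probability at least $1-1/n$,

$$2\sum_{i\in I_1}\varepsilon_i(\hat f-f)(X_i)\le2D_{\hat j}+2D_j+C\log n+\tfrac14\|\hat f-f\|_{I_1}^2.$$

Comparing the values of (2.3) at $\hat f$ and $f$ therefore gives

$$\tfrac12\|\hat f-\pi\|_{I_1}^2+\lambda\|\hat\theta\|^2\le\tfrac32\|f-\pi\|_{I_1}^2+\lambda\|\theta_j\|^2+4D_j+C\log n\le Cn\rho_n.$$

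For the pair formed by the fitted index and $\beta_0$, we have $(\hat f-f)(X_i)=\vartheta^\top\Phi_i$, where $\vartheta$ is $(\hat\theta,-\theta_j)$ padded with zeros. Thus

$$\sum_{i=1}^n(\hat f-f)^2(X_i)\le\vartheta^\top G\vartheta\le6\vartheta^\top G_1\vartheta\le Cn\rho_n.$$

The second assertion follows from (A.1), since truncation cannot increase the error. ∎

### A.2. Proof of Lemma 2

For a standard normal vector $Z$, we have $\Psi(S,V)=E\exp(Z^\top S-Z^\top VZ/2)$. If $|e|\le1$, convexity and $\cosh t\le\exp(t^2/2)$ give

$$\exp(et-t^2/2)\le1+e\exp(-t^2/2)\sinh t.$$

Take $t=Z^\top v_{\alpha i}$, multiply by $\exp(Z^\top S_\alpha-Z^\top V_\alpha Z/2)$, take expectations, and sum over $\alpha$. This shows that visiting unit $i$ increases $\sum_\alpha\Psi(S_\alpha,V_\alpha)$ by at most $e_i\Lambda_i(\hat m_i)\le0$.

The sum starts at $M$. Hence its final arguments satisfy

$$S_\alpha^\top(I+V_\alpha)^{-1}S_\alpha\le2\log M+\log\det(I+V_\alpha)\le2\log M+\operatorname{tr}V_\alpha.$$

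The Cauchy–Schwarz inequality completes the proof. ∎

### A.3. Proof of Lemma 3

Consider a pair $(\beta_0,\beta')$. Direct algebra gives

$$n\{\hat\psi(\beta_0,\beta')-\psi^\circ\}=-\sum_{i\in I_2}e_i\frac{(\hat\pi_i-\pi_i)^2}{\pi_i\hat\pi_i^2}+\sum_{i\in I_2}e_iu_i(\pi_i-\tilde\pi_i). \tag{A.3}$$

On the event in Lemma 1, the first sum is at most $Cn\rho_n$ in absolute value.

Let $R=R_{j_0}$ and $\vartheta=(\theta_{j_0},0)$, so that $\pi_i=\vartheta^\top\Phi_i+R(X_i)$. Put $W=\sum_{i\in I_2}e_iu_i\Phi_i$, and $c_i=W^\top G_3^{-1}\Phi_i$ for $i\in I_3$. By (2.4), the second sum in (A.3) equals

$$\sum_{i\in I_2}e_iu_iR(X_i)+\lambda W^\top G_3^{-1}\vartheta-\sum_{i\in I_3}c_iR(X_i)-\sum_{i\in I_3}c_i\varepsilon_i. \tag{A.4}$$

*The last three terms.* The features (b) satisfy $\sum v_iv_i^\top\preceq\kappa^{-4}I$ and have dimension $2D_{j_0}$. Lemma 2 therefore gives $W^\top G^{-1}W\le C2^{j_0d}$. Consequently

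$$\sum_{i\in I_3}c_i^2\le W^\top G_3^{-1}W\le C2^{j_0d}.$$

The $c_i$ do not depend on the treatments in $I_3$. By Hoeffding's inequality, with probability at least $1-1/n$, we have $|\sum c_i\varepsilon_i|\le C(\log n\sum c_i^2)^{1/2}$ for all $\beta'$ simultaneously. By the Cauchy–Schwarz inequality, (A.1) and the definition of $j_0$, the last three terms of (A.4) are bounded in total by

$$C2^{j_0d/2}\big(\sqrt\lambda\,\|\vartheta\|+\sqrt n\,\|R\|_\infty+\sqrt{\log n}\big)\le C\sqrt n\big(\epsilon_{j_0}+\bar\epsilon_{j_0}/\sqrt{\log n}\big).$$

*The first term.* With $\Delta_j=g_j-g_{j-1}$, write

$$R(x)=\sum_{j=j_0+1}^{j_1}\Delta_j(\beta_0^\top x)+R_{j_1}(x).$$

We have $\|\Delta_j\|_\infty\le CE_{j-1}$, and $\Delta_j=\theta^\top\phi_j^\circ$ for some $\theta$ with $\|\theta\|\le C2^{jd/2}\|\Delta_j\|_2$. The features (a) satisfy $\sum\|v_i\|^2\le C\log n$. Lemma 2 gives

$$\Big|\sum_{i\in I_2}e_iu_i\Delta_j(\beta_0^\top X_i)\Big|\le C\sqrt n\big(2^{jd/2}\|\Delta_j\|_2+\sqrt{\log n}\,E_{j_0}\big).$$

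For large $n$, $(j_1-j_0)\sqrt{\log n}\,E_{j_0}\le\epsilon_{j_0}$. By (A.1), the contribution of $R_{j_1}$ is at most $C(\sqrt n\,\epsilon_{j_1}+1)$.

*Selection.* We have shown that $|\hat\psi(\beta_0,\beta')-\psi^\circ|\le b$ for all $\beta'$, where $b=C\Gamma_n/\sqrt n$. The range in (2.7) is then at most $2b$ at $\beta_0$, and hence at $\hat\beta$. Since $\hat\psi(\hat\beta,\beta_0)=\hat\psi(\beta_0,\hat\beta)$, we obtain $|\hat\psi-\psi^\circ|\le3b$. ∎

### A.4. Proof of Theorem 1

The sequence $\bar\epsilon_j$ is bounded. Choosing $2^{jd}\asymp\sqrt n/\log\log n$ shows that $\sqrt n\,\rho_n\to0$. The sum in $\Gamma_n$ is at most $C(j_1-j_0)\sup_{j\ge j_0}\epsilon_j$, which tends to zero because $\log j_0\sim\log\log n$. Lemma 3 therefore gives $\hat\psi=\psi^\circ+o_p(n^{-1/2})$.

Write $\mu_i=\mu_1(X_i)$. For $i\in I_2$, condition on all covariates, the folds, the data in $I_1$, and the earlier data in $I_2$. Then $\hat m_i$ is fixed, $T_i$ has mean $\pi_i$, and $e_i$ has mean $\pi_i(\mu_i-\hat m_i)$. Apply Lemma 2 to the features (c) and take expectations. For $l\le n$, this gives

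$$\Big|E\sum_{i\in I_2}\pi_i(\mu_i-\hat m_i)\{\hat m_i-h_l(X_i)\}\Big|\le C\sqrt{n\log n}.$$

Since $\mu_i-\hat m_i=\{\mu_i-h_l(X_i)\}-\{\hat m_i-h_l(X_i)\}$, it follows that

$$\frac\kappa nE\sum_{i\in I_2}(\mu_i-\hat m_i)^2\le E|\mu_1(X)-h_l(X)|+C\sqrt{\log n/n}. \tag{A.5}$$

The $h_l$ approximate every measurable $[0,1]$-valued function in $L^1$, under any distribution on the unit ball. Hence the left side of (A.5) tends to zero.

Next,

$$\psi^\circ-\frac1n\sum_{i\in I_2}\Big\{\mu_i+\frac{T_i(Y_i-\mu_i)}{\pi_i}\Big\}=\frac1n\sum_{i\in I_2}\Big(1-\frac{T_i}{\pi_i}\Big)(\hat m_i-\mu_i).$$

The summands on the right are martingale differences, so (A.5) shows that its second moment is $o(1/n)$. Summing over rotations and subtracting the control arm proves the expansion for the untruncated estimator. Truncation does not affect it: if $|\tau|<1$ it is inactive with probability tending to one, and if $|\tau|=1$ then $\chi$ is constant and truncation only reduces the error.

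The central limit theorem gives asymptotic normality. Finally, Lemma 1 and (A.5) imply $n^{-1}\sum_i(\hat\chi_{1i}-\hat\chi_{0i}-\chi_i)^2=o_p(1)$, so $\hat\sigma^2$ is consistent. ∎

### A.5. Proof of Theorem 2, Part 1

Under (F),

$$\psi^\circ-\frac1n\sum_{i\in I_2}Y_i^*(1)=\frac1n\sum_{i\in I_2}(T_i/\pi_i-1)\{Y_i^*(1)-\hat m_i\}.$$

The summands are bounded martingale differences. The loss of $\hat\tau$ is bounded, and the exceptional event in Lemma 3 has probability $O(1/n)$. Thus the root mean squared error is at most $Cn^{-1/2}(1+\Gamma_n)$. The same bound follows under (R) by conditioning.

Take $2^{jd}\asymp\sqrt n$ in $\rho_n$. Then $\rho_n=O(n^{-s/d})$ on $\mathcal H(s)$ with $s<d/2$, and $\rho_n=O(n^{-1/2})$ on all the other classes.

On $\mathcal H(s)$ we have $\epsilon_j\le C2^{j(d/2-s)}$. On $\mathcal A(a)$ we have $\epsilon_j\le C(\log\log n)^{-a}$ for $j\ge j_0$. Together with $2^{jd/2}\|\Delta_j\|_2\le C\epsilon_{j-1}$ and (2.2), these bounds give $\Gamma_n\le C\sqrt n\,r_n$ for every class except $\mathcal H(d/2)$ with $d$ even.

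In that case the weak derivatives of $g$ of order $d/2$ are bounded. Parseval's identity gives $\sum_j2^{jd}\|\Delta_j\|_2^2\le C$. By the Cauchy–Schwarz inequality, the sum in $\Gamma_n$ is at most $C(j_1-j_0)^{1/2}$, as required. ∎

### A.6. A Link That Correlates with Random Signs

Symbols introduced from here on are independent of those in Sections 2.2 and 2.3, except in Section A.9.

Fix a smooth function $\varphi$ with compact support in $(0,1)^d$, such that $0\le\varphi\le1$ and $\varphi=1$ on $[1/4,3/4]^d$. Let $\mathcal D_j$ be the dyadic subcubes of $[0,1]^d$ of side $2^{-j}$, and let $\varphi_Q$ be $\varphi$ translated and rescaled to $Q$. For an integer $J\ge1$, let $\mathcal L$ be the set of the $k=2^{Jd}$ centers of the cubes in $\mathcal D_J$. Let $\xi=(\xi_b)_{b\in\mathcal L}$ be independent fair signs.

**Lemma 4.** *Let $\gamma=1$, or let $\gamma=1/2$ and $d$ be even. There are functions*

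$$F_\xi=J^{\gamma-1}\sum_{j=1}^J2^{-jd/2}\sum_{Q\in\mathcal D_j}\zeta_Q(\xi)\varphi_Q,\qquad \zeta_Q(\xi)\in\{-1,0,1\},$$

*with $F_{-\xi}=-F_\xi$, such that $w_b=E\{F_\xi(b)\xi_b\}$ satisfies*

$$\frac1k\sum_bw_b\ge\frac{cJ^\gamma}{\sqrt k},\qquad \max_b|w_b|\le\frac{CJ^\gamma}{\sqrt k}.$$

*Moreover, $\|F_\xi\|_{C^{d/2}}\le C$ if $d$ is odd and $\gamma=1$, or if $d$ is even and $\gamma=1/2$.*

*Proof.* A cube $Q\in\mathcal D_j$ contains $k_j=2^{-jd}k$ points of $\mathcal L$, and $\varphi_Q=1$ on at least $2^{-d}k_j$ of them. Put $Z_Q=\sum_b\varphi_Q(b)\xi_b$. Khintchine's inequality and the bound on the largest binomial probability give

$$EZ_Q^2\le k_j,\qquad E|Z_Q|\ge c_1\sqrt{k_j},\qquad \operatorname{pr}(|Z_Q|\le2)\le C/\sqrt{k_j}. \tag{A.6}$$

Construct the sum level by level, and write $F^{(j)}$ for its first $j$ levels. Set $\zeta_Q=\operatorname{sign}(Z_Q)$ on active cubes, with $\operatorname{sign}(0)=0$, and $\zeta_Q=0$ on the others. When $\gamma=1$, all cubes are active. When $\gamma=1/2$, a cube $Q\in\mathcal D_j$ is active if all derivatives of $F^{(j-1)}$ of order $d/2$ are at most $B_0$ in absolute value on $Q$. The constant $B_0$ is chosen below. Both constructions are odd in $\xi$.

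*Smoothness.* For odd $d$, the derivatives of order $(d-1)/2$ of level $j$ are bounded by $C2^{-j/2}$ and are $C2^{j/2}$-Lipschitz. The bound $\sum_j\min(2^{-j/2},2^{j/2}t)\le C\sqrt t$ gives the required Hölder condition. For $\gamma=1/2$, induction on $j$ bounds the derivatives of order $d/2$ by $B_0+C$. In both cases, the lower derivatives are bounded by geometric series.

*Most cubes are active.* Suppose $\gamma=1/2$. A derivative of order $d/2$ of $F^{(j-1)}$ has the form $J^{-1/2}\sum_{i<j}U_i$. Here $U_i$ is bounded by $C$, is $C2^i$-Lipschitz, and integrates to zero on each cube of $\mathcal D_i$. Hence $|\int U_iU_{i'}|\le C2^{-|i-i'|}$, and the derivative has squared $L^2$ norm at most $C$. Its oscillation on a cube of $\mathcal D_j$ is also at most $C$.

By Markov's inequality, the fraction of inactive cubes at level $j$ is at most $C/(B_0-C)^2$, for every $\xi$. Choose $B_0$ so that this is at most $c_1^2/4$. The Cauchy–Schwarz inequality and (A.6) give

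$$E\sum_{Q\in\mathcal D_j\text{ active}}|Z_Q|\ge\tfrac12c_12^{jd}\sqrt{k_j}.$$

This bound also holds when $\gamma=1$. Multiplying by $J^{\gamma-1}2^{-jd/2}$ and summing over $j$ gives $\sum_bw_b\ge cJ^\gamma\sqrt k$.

*The upper bound.* Flip $\xi_b$. If no $\operatorname{sign}(Z_Q)$ changes, then $F_\xi$ is unchanged. If the first change occurs at level $j$, then $F_\xi(b)$ changes by at most $CJ^{\gamma-1}2^{-jd/2}$. Such a change requires $|Z_Q|\le2$ for the cube $Q\in\mathcal D_j$ containing $b$. Thus

$$|w_b|\le CJ^{\gamma-1}\sum_{j=1}^J2^{-jd/2}k_j^{-1/2}=CJ^\gamma/\sqrt k.\qquad∎$$

### A.7. Proof of Theorem 2, Parts 2 and 3

For the lower bound $cn^{-1/2}$, take $g=1/2$, constant covariates, $Y^*(0)=0$ and binary $Y^*(1)$. Under (R), this is estimation of a Bernoulli mean from at most $n$ observations. Under (F), draw the $Y_i^*(1)$ as fair coins. The untreated values are independent of the data, so the expected posterior variance of $\tau$ is $1/(8n)$.

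It remains to treat the classes with $\sqrt n\,r_n\to\infty$. Let $\|\cdot\|_*$ be the norm or seminorm that defines the class. Define $\beta_t$ by

$$\beta_t^\top x=(x_1+tx_{d+1},x_2,\ldots,x_d).$$

The next lemma implies Parts 2 and 3. Its local form is needed for Theorem 3.

**Lemma 5.** *Suppose $\sqrt n\,r_n\to\infty$. Fix a closed cube $Q_0\subset\{\|z\|\le1/2\}$, a number $t_0\in(-1,1)$, and $\eta>0$. Under either scheme there are families of populations or distributions, one for each large $n$, with the following properties.*

1. *Each member has $Y^*(0)=0$ and index $\beta_t$. Its covariates take finitely many values, whose indices are distinct points of $Q_0$.*
2. *Each link has $g-1/2$ supported in $Q_0$, with $\|g-1/2\|_*\le\eta$. Uniformly over the family, $t\to t_0$ and $\|g-1/2\|_\infty\to0$.*
3. *For every estimator there is a member at which, with probability at least $1/2-o(1)$, the error is at least $cr_n$ under (F), or at least $c\underline r_n$ under (R).*

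*The constant $c>0$ and the $o(1)$ term do not depend on the estimator.*

*Proof.* Constants may depend on $Q_0$ and $\eta$. Put $K=\lceil2\log_2(nr_n^2)\rceil$.

**Step 1: covariates and links.** When $s=d/2$, use Lemma 4 with $J=\lfloor(\log_2\log n)/(2d)\rfloor$, so that $k\le\sqrt{\log n}$. Take $\gamma=1/2$ for $\mathcal H(d/2)$ with $d$ even, and $\gamma=1$ otherwise. When $s<d/2$, take instead $k=1$, let $\mathcal L$ consist of the center of the unit cube, and put $F_\xi=\xi\varphi$, so that $w_b=1$.

Let $A$ be the smallest integer for which $N=A^dk$ is at least $n$ under (F), or at least $24e^2Kn$ under (R). Write $Q_0=z_0+[0,\ell]^d$, and put $h=\ell/(2A)$ and $M=\lfloor\sqrt A\rfloor$. Then $Mk/A\to0$.

Fix a bijection $\iota:\mathcal L\to\{0,\ldots,k-1\}$. Put $v_b=\iota(b)/(4k)$, and let $\mathbf e$ be the first coordinate vector of $\mathbb R^d$. Attach independent fair signs $\xi_{q,b}$ to the sites $(q,b)\in\mathbb Z^d\times\mathcal L$. Only finitely many of these signs will be used. The $N$ sites with $q\in\{0,\ldots,A-1\}^d$ are identified with the covariate values

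$$x=\big(z_0+h(q+b)-t_0v_b\mathbf e,\ v_b,\ 0,\ldots,0\big),$$

which lie in the unit ball. For $0\le l<M$, put $t_l=t_0+4khl$. Then $t_l\to t_0$ uniformly, and

$$\beta_{t_l}^\top x=z_0+h\{q+l\iota(b)\mathbf e+b\}.$$

These indices are distinct and lie in $Q_0$.

An $l$-block is a set of sites $\{(q'-l\iota(b)\mathbf e,b):b\in\mathcal L\}$, where $q'\in\mathbb Z^d$. For each $l$, the $l$-blocks partition the sites. If $l\ne l'$, an $l$-block and an $l'$-block share at most one site. Let $\xi(l,q')$ be the vector of signs on the block, and define

$$f_l(z)=\alpha h^s\sum_{q'\in\{0,\ldots,2A-1\}^d}F_{\xi(l,q')}\{(z-z_0)/h-q'\}.$$

We use the index $\beta_{t_l}$ and the link $(1+f_l)/2$.

The summands have disjoint supports. For the Hölder classes it follows that $\|f_l\|_{C^s}\le C\alpha$, and we take $\alpha$ to be a small constant.

For $\mathcal A(a)$, apply Jackson's inequality of order $d$ to each level in Lemma 4. With $y_i=2^{j-i}h$,

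$$\epsilon_j(f_l)\le C\alpha\sum_{i=1}^J\min(y_i^{d/2},y_i^{-d/2})\le C\alpha\min\{1,(2^{j-J}h)^{-d/2}\}.$$

Since $2^J/h\asymp N^{1/d}\le Cn^2$, this is at most $C\alpha2^{-jd/4}$ when $2^j>n^4$. For the other $j$, we have $\log(j+3)\le C\log\log n$. We therefore take $\alpha$ to be a small constant times $(\log\log n)^{-a}$. The links then satisfy property 2.

For a covariate value $x=(q,b)$, write $f_l(x)$ for $f_l(\beta_{t_l}^\top x)$. Oddness of $F_\xi$ gives

$$E\{f_l(x)\mid\xi_x\}=\delta_x\xi_x,\qquad \delta_x=\alpha h^sw_b, \tag{A.7}$$

and $\delta_x$ does not depend on $l$. In every case the average $\delta=N^{-1}\sum_x\delta_x$ satisfies

$$\delta\asymp r_n(n/N)^{s/d},\qquad \max_x|\delta_x|\le C\delta. \tag{A.8}$$

Thus $\delta\asymp r_n$ under (F), and $\delta\asymp\underline r_n$ under (R).

**Step 2: two priors.** Let $S_x$ be the number of units at $x$. Under (F), put one unit at each of $n$ of the $N=n\{1+o(1)\}$ values, and set $\sigma_x=1$.

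Under (R), we use random weights $\nu_x$ and signs $\sigma_x$. Let $y_1,\ldots,y_K$ be the extremal points of the Chebyshev polynomial of degree $K-1$ on $[1/(12K),K/12]$. Let $c_i$ be the Lagrange weights for evaluation at zero. Then

$$\sum_ic_i=1,\qquad \sum_ic_iy_i^r=0\quad(1\le r<K).$$

The weights alternate in sign, so $\sum|c_i|$ is the absolute value of that Chebyshev polynomial at zero. This is at most $\{(K+1)/(K-1)\}^{K-1}\le e^2$.

Give $(\nu,\sigma)=(y_i,\operatorname{sign}c_i)$ probability $|c_i|/(12e^2Ky_i)$, and put the remaining probability at $(0,1)$. Then

$$E(\sigma\nu)=\frac1{12e^2K},\qquad E\nu\le\frac1{12K},\qquad E\nu^2\le\frac1{144},\qquad E(\sigma\nu^r)=0\quad(2\le r\le K). \tag{A.9}$$

Draw independent copies $(\nu_x,\sigma_x)$, let $\operatorname{pr}(X=x)$ be proportional to $\nu_x$, and draw independent counts $S_x\sim\text{Poisson}(\nu_x)$. Given the parameters and the total count, the units in random order form a random sample. The total count has mean at least $2n$ and variance at most $N=o(n^2)$, so it is at least $n$ with probability tending to one. It therefore suffices to prove property 3 in this Poisson experiment.

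Under both schemes, draw $l$ uniformly and independently. Treat each unit at $x$ with probability $\{1+f_l(x)\}/2$. Independently of the treatments, draw its binary outcome $Y^*(1)$ with mean $(1+m_x)/2$, where

$$m_x=\pm\frac{\sigma_x\xi_x}{2(1+\delta_x\xi_x)}.$$

The two choices of sign define the two priors. Their supports form the required family.

We have $E(m_x\mid\sigma_x)=\mp\sigma_x\delta_x/\{2(1-\delta_x^2)\}$. Under (F), (A.8) shows that $\tau-1/2$ has mean $\mp\delta\{1+o(1)\}/4$ and standard deviation $O(n^{-1/2})=o(\delta)$.

Under (R), $\tau-1/2=\sum\nu_xm_x/(2\sum\nu_x)$. By (A.9), the numerator has mean of order $\mp n\delta$, and the denominator has mean of order $n$. Both have standard deviation $O(\sqrt{nK})$. This is $o(n\delta)$, because $\sqrt n\,r_n$ grows exponentially in $K$.

Hence, under either scheme and with probability tending to one,

$$\tau\le1/2-c\delta\ \text{ under the first prior},\qquad \tau\ge1/2+c\delta\ \text{ under the second}. \tag{A.10}$$

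**Step 3: averaging over the index.** Define an auxiliary experiment by replacing the treatment probability at $x$ with $(1+\delta_x\xi_x)/2$, leaving everything else unchanged. We claim that this changes the joint law of the target and the data by $o(1)$ in total variation.

For $s<d/2$ the two experiments coincide. Suppose $s=d/2$, and condition on the weights, the $\sigma_x$ and the counts. By (A.9) and Markov's inequality, we may assume that $\sum S_x\le N$ and $\sum S_x^2\le N^{3/2}$.

The potential outcomes have the same conditional law in both experiments, so it is enough to compare the laws of $(\xi,T)$. Denote these by $P_l$ for index $l$, and by $P_*$ in the auxiliary experiment. Direct calculation gives

$$\int\frac{dP_l\,dP_{l'}}{dP_*}=E_\xi\prod_x(1+W_x)^{S_x}\le E_\xi e^U,$$

where

$$W_x=\frac{\{f_l(x)-\delta_x\xi_x\}\{f_{l'}(x)-\delta_x\xi_x\}}{1-\delta_x^2},\qquad U=\sum_xS_xW_x.$$

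Since $\|f_l\|_\infty\le Ch^{d/2}$, we have $|W_x|\le Ck/N$ and $|U|\le Ck$.

If $l\ne l'$, the two blocks through $x$ meet only at $x$. The two factors in the numerator of $W_x$ are then independent given $\xi_x$, and (A.7) gives $EW_x=0$. Each $W_x$ depends on at most $2k$ signs, and shares a sign with at most $4k^2$ of the $W_{x'}$. Therefore

$$EU^2\le Ck^2(k/N)^2\sum_xS_x^2\le Ck^4N^{-1/2}.$$

Using $e^U\le1+|U|e^{Ck}$, we obtain

$$\chi^2\Big(\frac1M\sum_lP_l,\ P_*\Big)\le e^{Ck}\big(M^{-1}+Ck^2N^{-1/4}\big)\to0,$$

because $k\le\sqrt{\log n}$ while $M$ and $N$ grow polynomially in $n$. This proves the claim.

**Step 4: the auxiliary priors cannot be distinguished.** In the auxiliary experiment, the data at different covariate values are independent. Fix $x$, and let $\varsigma=\pm\sigma_x$ according to the prior. Given $\varsigma$ and $\xi_x=\xi$, one unit has a law $q_{\varsigma,\xi}$. It gives the events $\{T=0\}$, $\{T=1,Y=1\}$ and $\{T=1,Y=0\}$ the probabilities

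$$\frac{1-\delta_x\xi}2,\qquad \frac{1+\delta_x\xi}4+\frac{\varsigma\xi}8,\qquad \frac{1+\delta_x\xi}4-\frac{\varsigma\xi}8.$$

The law of $r$ units is $Q_{r,\varsigma}=\frac12\sum_\xi q_{\varsigma,\xi}^{\otimes r}$. For $r\le1$ it does not depend on $\varsigma$. Under (F), the two data laws are thus identical.

For (R), let $H^2$ denote squared Hellinger distance. The laws $q_{+,\xi}$ and $q_{-,-\xi}$ differ by $O(\delta)$, and their probabilities are bounded away from zero. By convexity and subadditivity over products, $H^2(Q_{r,+},Q_{r,-})\le Cr\delta^2$.

On $\{S_x=r\}$, the two priors exchange the weights of $Q_{r,+}$ and $Q_{r,-}$. Removing their common part and using convexity again, we bound the squared distance at $x$ by

$$C\delta^2\sum_{r\ge2}r\,\big|E(\sigma e^{-\nu}\nu^r/r!)\big|.$$

Expand $e^{-\nu}$. By (A.9) and $\nu\le K/12$, the sum is at most

$$\sum_{u>K}\frac{2^{u-1}E\nu^u}{(u-1)!}\le E\nu\sum_{u\ge K}\frac{(K/6)^u}{u!}\le2^{1-K}E\nu.$$

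Summing over $x$ bounds the squared distance between the two data laws by $Cn\delta^22^{-K}\le C/(nr_n^2)$, which tends to zero.

Steps 3 and 4 show that the data laws under the two original priors are within $o(1)$ in total variation. By (A.10), an estimator with error below $c\delta$ identifies the prior by comparing its value with $1/2$. Its two probabilities of error at least $c\delta$ must therefore sum to at least $1-o(1)$. This proves property 3. ∎

### A.8. Proof of Theorem 3

Let $\mathcal P_0$ be the set of observed-data laws with $Y^*(0)=0$ and finitely many covariate values that admit a representation $(\beta_t,g)$ with the following properties:

- $|t|<1$, $\|g-1/2\|_*<L$ and $\|g-1/2\|_\infty<1/2-\kappa$;
- the support points have distinct nonzero indices;
- $g=1/2$ in a neighborhood of the origin.

This set is nonempty. Its closure $\mathcal P$ in total variation is a complete metric space.

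The class $\mathcal G$ is compact in the uniform norm, since it is closed, bounded and uniformly approximable by finite-dimensional spaces. Along a convergent sequence of laws, we can therefore pass to a subsequence on which $t$ and $g$ converge. The identities $E[\{T-g(\beta_t^\top X)\}1\{X\in D\}]=0$, for Borel sets $D$, pass to the limit. Hence $\mathcal P$ lies in the model. The same subsequence argument shows that $\tau(P)=E_P\{TY/\pi(X)\}$ is continuous on $\mathcal P$.

For each positive integer $B$, it follows that

$$\mathcal U_B=\big\{P\in\mathcal P:\ \operatorname{pr}_P\big(\sqrt n\,|\check\tau_n-\tau(P)|>B\big)>1/3\ \text{ for some }n\ge B\big\}$$

is open. We show that it is dense.

Fix $P_0\in\mathcal P_0$, with representation $(\beta_{t_0},g_0)$, and fix $w\in(0,1)$. Choose a small closed cube $Q_0$ near the origin on which $g_0=1/2$, containing neither the origin nor any index of $P_0$. Let $P'$ range over the family in Lemma 5, with $\eta<L-\|g_0-1/2\|_*$. Put

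$$P=(1-w)P_0+wP'.$$

For each support point $x$ of $P_0$, fix a smooth bump $b_x$ that equals one near $\beta_{t_0}^\top x$. Choose the supports to be disjoint from one another, from $Q_0$ and from the origin. If $P'$ has representation $(\beta_t,g')$, then for large $n$ the law $P$ has index $\beta_t$ and link

$$g_0+(g'-1/2)+\sum_x\{g_0(\beta_{t_0}^\top x)-g_0(\beta_t^\top x)\}b_x.$$

The last sum tends to zero in $\|\cdot\|_*$ and in the uniform norm, uniformly over the family. Thus $P\in\mathcal P_0$ for large $n$, and $P$ is within $w$ of $P_0$.

A sample of size $n$ from $P$ can be simulated from a sample of size $n$ from $P'$. Moreover, $\tau(P)=(1-w)\tau(P_0)+w\tau(P')$. Hence $\{\check\tau_n-(1-w)\tau(P_0)\}/w$ defines a randomized estimator of $\tau(P')$.

By Lemma 5, for some $P'$ the error of $\check\tau_n$ under $P$ is at least $cw\underline r_n$ with probability at least $1/2-o(1)$. Since $\sqrt n\,\underline r_n\to\infty$, this $P$ belongs to $\mathcal U_B$ when $n$ is large. So $\mathcal U_B$ is dense.

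By Baire's theorem, $\bigcap_B\mathcal U_B$ is nonempty. Every member has the stated property. ∎

### A.9. Proof of Proposition 1

It suffices to work under (F), with $\sup_j\epsilon_j\le C$. Use (2.6) with the same pilot and with $\hat m_i=0$. Replace the $\tilde\pi_i$ by leave-one-out fits within $I_2$, constructed in stages as follows.

Suppose that $m$ units of $I_2$ remain. If $m<4D_0$, set $\tilde\pi_i=0$ for them and stop. Otherwise take the largest $j$ with $D_j\le m/4$. Let $H$ be the projection in $\mathbb R^m$ onto the span of the coordinates of $\phi_j(\beta^\top X_i)$. Since $\operatorname{tr}H\le m/4$, at least half of the remaining units have $H_{ii}\le1/2$. For these units, set

$$\tilde\pi_i=\sum_{i'\ne i}\frac{H_{ii'}T_{i'}}{1-H_{ii}},$$

and then remove them.

On the removed units, $\tilde\pi-\pi=b+A\varepsilon$, where $b_i=-\{(I-H)\pi\}_i/(1-H_{ii})$ and $A$ is the matrix of leave-one-out weights. We have $\|b\|\le2\sqrt m\,E_j\le C$. The matrix $A$ has zero diagonal, operator norm at most $2$, and squared Frobenius norm at most $4m$.

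Given the folds and the pilot, the numbers $z_i=Y_i^*(1)u_i$ are fixed and bounded. Over the removed units,

$$\sum_iz_iT_i(\tilde\pi_i-\pi_i)=\sum_iz_iT_ib_i+\sum_iz_i\pi_i(A\varepsilon)_i+\sum_iz_i\varepsilon_i(A\varepsilon)_i.$$

Each term has root mean square at most $C\sqrt m$. For the first this follows from the bound on $\|b\|$, for the second from the operator norm, and for the third from the zero diagonal and the Frobenius norm.

The value of $m$ at least halves at each stage, so the second sum in (A.3) has root mean square $O(\sqrt n)$. So does the first, by Lemma 1 and $\rho_n=O(n^{-1/2})$. Finally, the sum of $\psi^\circ$ over the three rotations is the inverse probability weighted estimator with the true propensity score, whose root mean squared error is $O(n^{-1/2})$. The control arm is treated in the same way. ∎
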